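# What an Optimal Tensor Algebra Learns from Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix-mimetic tensor algebra can be fitted to data by choosing the orthogonal transformation that minimizes the error of a low-$t$-rank approximation. We determine how much of the result is structure and how much is noise. Our model is an $n_1\times n_2\times n_3$ signal of fixed $t$-rank, with randomly oriented slices in an unknown transform domain, plus Gaussian noise, where $n_1\asymp n_2$ and $1\ll n_3\ll n_1n_2$. When the slices share a well-conditioned spectrum, we find the sharp threshold for consistent recovery of the transformation and prove that the global minimizer attains it. For $n_3\gg n_1$ and well-conditioned slices with energies of order $n_3$, we prove that the global minimizer is asymptotically a weighted Procrustes solution computed from the true slices. One further polar decomposition makes its alignment with the true transformation asymptotically minimax, including the constant. For equal energies no correction is needed, and we obtain the alignment, the training fit, and the fit on new data in closed form. The proof rests on an exact sum-of-squares identity for the averaged objective. The results concern global minimizers; we give a polynomial-time method only in the regime $n_3\gg n_1$ and from a weakly aligned initial guess.

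## 1. Introduction

Multiway data can be compressed by choosing a product between tensors and truncating the singular value decomposition (SVD) that comes with it. The $\star_M$-product [10] applies a matrix $M$ along the third mode and multiplies frontal slices in the resulting transform domain. For orthogonal $M$, the truncated SVD under this product, called the $t$-SVDM, is a best approximation of its $t$-rank [11]. This guarantee compares approximations within one algebra. It does not say which algebra to use.

Newman and Keegan [18] proposed to let the data decide. Their $\star_M$-optimization minimizes the truncation error over the orthogonal group, in order to expose correlations that are not known in advance. On a $28\times28\times500$ tensor of digit images, the learned transformation roughly halves the error of the best heuristic. On new batches, however, it does worse than the identity. An orthogonal matrix has about $n_3^2/2$ parameters, so part of the gain may come from accidents of the sample.

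We therefore ask three questions. When does the optimal algebra agree with one that is really present in the data? Could another method find it more accurately? How much of the gain survives on new data?

### 1.1. Our Contributions

We study a signal of fixed $t$-rank $k$ under an unknown orthogonal $M_*$, with randomly oriented slices, observed in standard Gaussian noise. We assume $n_1\asymp n_2$ and $1\ll n_3\ll n_1n_2$. Accuracy is measured by *alignment*, the mean absolute cosine between matched rows of the learned and true transformations.

1. **The recovery threshold (Theorem 4.3).** Suppose the slices share a well-conditioned spectrum with largest singular value $\sigma_1$, and $\sigma_1/(n_1n_2)^{1/4}$ stays away from $1$. Alignment tending to $1$ is possible exactly when
$$\sigma_1>(n_1n_2)^{1/4}\quad\text{and}\quad \sigma_1^2\gg n_3 .$$
Every global minimizer then achieves it.

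2. **Short tubes (Theorem 3.1).** Let $n_3\ll n_1$, and let the top singular values of the slices be $O(\sqrt{n_1})$ and separated from the threshold $(n_1n_2)^{1/4}$. The best possible alignment is the fraction of slices above that threshold, and every global minimizer attains it.

3. **Long tubes (Theorems 3.5 and 3.6).** Let $n_3\gg n_1$, with well-conditioned slices whose energies are of order $n_3$. Every global minimizer recovers the directions of the slices, although no method recovers the transformation consistently. We identify the minimizer, and show that one reweighting step makes it as accurate as an oracle that is given the slices.

4. **Exact laws (Theorem 4.1).** If in addition every slice has energy $\theta^2n_3$, the minimizer is already optimal. For $\theta\ge1$ its alignment tends to $1-1/(4\theta^2)$. The energy it retains is asymptotic to
$$n_3^2\Big(\theta+\frac1{4\theta}\Big)^2\ \text{ on the training data},\qquad n_3^2\Big(\theta-\frac1{4\theta}\Big)^2\ \text{ on new data}.$$
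Different closed forms hold for $\theta<1$.

### 1.2. Related Work

Transformations were learned for tensor completion in [13, 23]. The theory in [18] describes invariances of the objective and convergence to stationary points for $t$-linear regression. It does not compare the learned transformation with a true one. Minimax rates for noisy low-tubal-rank recovery are available when the transformation is known [14]. For exact data, uniqueness and computation of a hidden basis of low-rank matrices are studied in [7, 12].

The closest statistical results concern rank-one terms. Jagannath, Lopatto, and Miolane [9] analyze maximum likelihood exactly for a single tensor spike. Auddy and Yuan [3] give perturbation bounds for nearly orthogonally decomposable tensors, which do not reach $n_3\gg n_1$. Matrix factorization with growing rank has been studied by methods of statistical physics [15, 20], and Procrustes estimation at high noise in fixed dimension in [21]. To our knowledge, neither a sharp noise threshold nor an exact error law was known for a learned tensor algebra.

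We borrow several ideas. The short-tube proof uses the spiked matrix transition [5] and the second moment method, as in [19]. Weighted polar factors characterize optimal measurements of quantum states [16]. The constant $8/(3\pi)$ that governs pure noise also appears in [4, 17].

### 1.3. Outline of the Paper

Section 2 introduces the model and three tools. Section 3 identifies the optimal transformation and proves matching bounds for all estimators. Section 4 derives the closed forms and the threshold, and Section 5 lists what remains open. Two computations are placed in appendices.

## 2. Background and Notation

We fix notation in Section 2.1, rewrite the optimization problem in Section 2.2, and define the model in Section 2.3. Section 2.4 collects the lemmas used later.

### 2.1. Notation

Put $m=n_3$, $N=n_1n_2$, and $n=n_1+n_2$. We identify a tensor with its mode-3 unfolding $A\in\mathbb R^{m\times N}$, and the row $A_i$ with the $i$th frontal slice. The operator, Frobenius, and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$.

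For $q\in\mathbb R^m$ let $A[q]=\sum_jq_jA_j$, and let $\|A\|_\sigma=\max_{\|q\|=1}\|A[q]\|$. Let $\mathcal X_r$ be the set of tensors whose slices all have rank at most $r$. Duality of the operator and nuclear norms, applied to each slice, gives
$$\|AX^\top\|_F\le\sqrt r\,\|A\|_\sigma\|X\|_F\qquad(X\in\mathcal X_r).\tag{2.1}$$
For square $B$, $\operatorname{pol}(B)$ denotes an orthogonal $P$ with $P^\top B\succeq0$. It maximizes $\langle P,B\rangle$ over the orthogonal group $\mathcal O_m$, and the maximum is $\|B\|_*$.

Unless stated otherwise, limits are taken with
$$k\text{ fixed},\qquad n_1\asymp n_2,\qquad m\to\infty,\qquad m=o(N).$$
The positive constants $c,C$ do not depend on the dimensions. We write $B\approx B'$ if $\|B-B'\|_F^2=o_P(m)$. We use standard net bounds, and concentration for Gaussians, spheres, and $SO(m)$ [22]. In particular, a standard Gaussian tensor $G$ satisfies $\|G\|_\sigma\le C\sqrt{m+n}$ in mean and with high probability.

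### 2.2. The $t$-SVDM and Variable Projection

For $M\in\mathcal O_m$, let $X(M)$ be obtained by replacing each slice of $MA$ by a best rank-$k$ approximation. The truncated $t$-SVDM is $M^\top X(M)$. By the Eckart–Young theorem, it retains the energy
$$\mathcal E_A(M):=\|X(M)\|_F^2=\max_{X\in\mathcal X_k}\big(2\operatorname{tr}(MAX^\top)-\|X\|_F^2\big),\tag{2.2}$$
and the maximum is attained at $X(M)$. The reduced objective of [18] is $\frac12(\|A\|_F^2-\mathcal E_A(M))$. We call its global minimizers *optimal*.

Variable projection in [18] eliminates $X$. We eliminate $M$ instead:
$$\max_{M\in\mathcal O_m}\mathcal E_A(M)=\max_{X\in\mathcal X_k}\big(2\|AX^\top\|_*-\|X\|_F^2\big).\tag{2.3}$$
For long tubes, this replaces about $m^2/2$ variables by about $kmn\ll m^2$.

### 2.3. The Signal Model

**Definition 2.1 (planted algebra).** We observe
$$A=M_*^\top S+G,\qquad S_i=U_i\Sigma_iV_i^\top .$$
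Here $M_*\in\mathcal O_m$ is unknown, $G$ is standard Gaussian, and the $\Sigma_i$ are deterministic nonnegative diagonal $k\times k$ matrices. The frames $U_i\in\mathbb R^{n_1\times k}$ and $V_i\in\mathbb R^{n_2\times k}$ have uniformly distributed orthonormal columns. All frames and $G$ are independent. Put $\lambda_i=\|S_i\|_F$. The slices are *well conditioned* if $\sigma_k(S_i)\ge\kappa\lambda_i>0$ for a constant $\kappa$.

The objective is invariant under signed permutations $\Pi$ of the rows of $M$, so we compare transformations modulo these.

**Definition 2.2 (alignment).** Set
$$\operatorname{al}(M)=\frac1m\max_\Pi\langle\Pi M,M_*\rangle,\qquad \operatorname{al}^*=\sup_{\widetilde M}\ \inf_{M_*}\ \mathbb E\operatorname{al}(\widetilde M).$$
The supremum is over all estimators with values in $\mathcal O_m$. They may be randomized and may know the $\Sigma_i$.

When analyzing optimal transformations, we replace $A$ by $M_*A$ and so assume $M_*=I$.

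If all $\lambda_i>0$, let $Z_i=S_i/\lambda_i$. Write $Z=(ZZ^\top)^{1/2}\widetilde Z$, where $\widetilde Z$ has orthonormal rows. We have $\mathbb E\langle Z_i,Z_j\rangle^2=1/N$ for $i\neq j$, and $\|Z-\widetilde Z\|_F\le\|ZZ^\top-I\|_F$. Hence
$$ZZ^\top\approx I,\qquad Z\approx\widetilde Z.\tag{2.4}$$

### 2.4. Mixtures of Slices and Stability of Polar Factors

The first lemma says that random slices mix as though they occupied disjoint rows and columns. Its proof is in Appendix A.

**Lemma 2.3 (singular values of mixtures).** *Let $Z_j=U_j\Sigma_jV_j^\top$, with frames as above and $\|\Sigma_j\|\le1$. Let $s_l(q)$ be the $l$th largest of the numbers $|q_j|\sigma_r(Z_j)$, padded with zeros. There is a sequence $\varepsilon_n\to0$ such that, with high probability,*
$$|\sigma_l(Z[q])-s_l(q)|\le\varepsilon_n\|q\|\qquad\text{for all }q\text{ and all }l\le\min(n_1,n_2).$$
*In particular, $\|Z\|_\sigma\le2$.*

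Call a sequence of random $m\times m$ matrices $B$ *regular* if $\mathbb E\|B\|_*\le Cm$ and $\mathbb E\log|\det B|\ge-Cm$. Let $\nu_\eta(B)$ count the singular values below $\eta<1$. Since $\log x\le x$,
$$\mathbb E\,\nu_\eta(B)\le\frac{2Cm}{\log(1/\eta)}.\tag{2.5}$$

**Lemma 2.4 (stability).**

(a) *Let $H\succeq0$ be regular, $\|\Delta\|_F^2\le Cm$, and $H^{1/2}\Delta\approx0$. Then $\|\Delta\|_*=o_P(m)$. If also $\|\Delta\|\le C$, then $\Delta\approx0$.*

(b) *Let $B$ be regular. If $M\in\mathcal O_m$ and $\operatorname{tr}(MB)\ge\|B\|_*-o_P(m)$, then $M^\top\approx\operatorname{pol}(B)$. In particular, $B'\approx B$ implies $\operatorname{pol}(B')\approx\operatorname{pol}(B)$.*

*Proof.* Splitting the spectrum of $H$ at $\eta$ gives
$$\|\Delta\|_*\le\sqrt{m/\eta}\,\|H^{1/2}\Delta\|_F+\sqrt{\nu_\eta(H)}\,\|\Delta\|_F .$$
Use (2.5), and let $m\to\infty$ and then $\eta\to0$. The last claim of (a) follows from $\|\Delta\|_F^2\le\|\Delta\|\|\Delta\|_*$.

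For (b), put $P=\operatorname{pol}(B)$ and $H=P^\top B$. Then $\|B\|_*-\operatorname{tr}(MB)=\frac12\|H^{1/2}(I-MP)\|_F^2$, and (a) applies. If $B'\approx B$, then $\|B'-B\|_*=o_P(m)$, so we may take $M=\operatorname{pol}(B')^\top$. ∎

**Lemma 2.5 (low rank forbids mixing).** *Let the slices be well conditioned, and let $D$ be a deterministic regular diagonal matrix with entries in $(0,C]$. If random $X\in\mathcal X_k$ and $Q\in\mathcal O_m$ satisfy $X\approx QDZ$, then $Q\approx\Pi$ and $X\approx\Pi DZ$ for a signed permutation $\Pi$.*

*Proof.* Let $q$ be row $i$ of $QD$, let $q_j$ be its largest entry in modulus, and put $\delta_i=\|X_i-Z[q]\|_F$. Then $\sigma_{k+1}(Z[q])\le\delta_i$, while $s_{k+1}(q)\ge\kappa\max_{l\ne j}|q_l|$. Two applications of Lemma 2.3 give
$$\max_{l\neq j}|q_l|\le C(\delta_i+\varepsilon_n),\qquad \|Z[q]-q_jZ_j\|\le C(\delta_i+\varepsilon_n).$$
The matrix $X_i-q_jZ_j$ has rank at most $2k$, so its Frobenius norm obeys a bound of the same form.

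Let $Q'$ keep only the selected entry $(i,j)$ in each row of $Q$. We have shown that $X\approx Q'DZ$, and $\|Q'DZ\|_F=\|Q'D\|_F$. By (2.4), $\|X\|_F^2=\|QD\|_F^2+o_P(m)$. Therefore
$$\|(Q-Q')D\|_F^2=\|QD\|_F^2-\|Q'D\|_F^2=o_P(m).$$
The columns of $Q-Q'$ have norm at most $1$, so (2.5) gives $Q\approx Q'$.

Thus $Q'$ has $o_P(m)$ zero columns. It has at most $m$ nonzero entries, so all but $o_P(m)$ columns contain exactly one. These entries lie in distinct rows. Extend their positions and signs to a signed permutation $\Pi$. On each such column, $\|(Q-\Pi)e_j\|^2\le2\|(Q-Q')e_j\|^2$. Hence $Q\approx\Pi$, and (2.4) gives $X\approx\Pi DZ$. ∎

## 3. Recovery of the Algebra

Section 3.1 treats short tubes. For long tubes, we solve the averaged form of (2.3) in Section 3.2, pass to the observed data in Section 3.3, and compare with all estimators in Section 3.4.

### 3.1. Short Tubes

**Theorem 3.1 (short tubes).** *Let $m=o(n)$ and $\beta_i=\sigma_1(S_i)/N^{1/4}$. Assume $\beta_i\le b$ and $|\beta_i-1|\ge\delta$ for constants $b,\delta>0$, and put $J=\{i:\beta_i>1\}$. Then every optimal $\widehat M$ satisfies*
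$$\operatorname{al}(\widehat M)\ge|J|/m-o_P(1),$$
*and $\operatorname{al}^*=|J|/m+o(1)$. The upper bound on $\operatorname{al}^*$ does not require $m=o(n)$.*

*Proof.* Put $\omega=2+n/\sqrt N$ and $t_{jr}=\sigma_r(S_j)^2/\sqrt N$. Let $g(t)=t(1-1/t)_+^2$, with $g(0)=0$.

*The value at the truth.* By [5, Section 3.1], $\sigma_r(S_j+G_j)^2/\sqrt N=\omega+g(t_{jr})+o_P(1)$ for $r\le k$. By Weyl's inequality and compactness, this is uniform over bounded spectra. By Gaussian concentration, it holds in mean. Thus
$$\mathcal E_A(I)/\sqrt N=mk\omega+\sum_{j,r}g(t_{jr})+o_P(m).\tag{3.1}$$

*A bound for every transformation.* Condition on $S$, and fix a unit vector $q$ and $l\le k$. Let $B$ be $S[q]$ minus its best rank-$(l-1)$ approximation. Then $\sigma_l(A[q])\le\|B+G[q]\|$, and $\operatorname{rank}B\le mk=o(n)$. The Sudakov–Fernique inequality for processes with equal means [1, Theorem 2.2.3] gives
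$$\mathbb E\|B+G[q]\|\le\mathbb E\max_{\|u\|=\|v\|=1}\big(u^\top Bv+\xi^\top u+\xi'^\top v\big),$$
where $\xi,\xi'$ are independent standard Gaussian vectors. Let $x,y$ be the lengths of the projections of $u,v$ on the column and row spaces of $B$. The right side is at most
$$\max_{x,y\in[0,1]}\Big(\|B\|xy+\sqrt{n_1(1-x^2)}+\sqrt{n_2(1-y^2)}\Big)+o(\sqrt n).$$
By Cauchy–Schwarz in $y$ and then in $x$, the squared maximum is at most $(t+n_1)(t+n_2)/t$ for every positive $t\ge\|B\|^2$. Take $t=\max(\|B\|^2,\sqrt N)$. With Gaussian concentration, we obtain
$$\sigma_l(A[q])^2/\sqrt N\le\omega+g\big(\sigma_l(S[q])^2/\sqrt N\big)+o_P(1).$$
This holds simultaneously for all unit $q$. Indeed, a deviation of $\varepsilon\sqrt n$ has probability at most $e^{-\varepsilon^2n/2}$, an $\varepsilon$-net has $(3/\varepsilon)^m=e^{o(n)}$ points, and $\|A\|_\sigma,\|S\|_\sigma\le C\sqrt n$ with high probability.

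Apply Lemma 2.3 to $S/(bN^{1/4})$ and sum over the rows of $M$. With $\mu_j=\max_iM_{ij}^2$, uniformly in $M$,
$$\frac{\mathcal E_A(M)}{\sqrt N}-mk\omega\le\sum_{i,j,r}g(M_{ij}^2t_{jr})+o_P(m)\le\sum_{j,r}\frac{g(\mu_jt_{jr})}{\mu_j}+o_P(m).$$
Here we used that $g(t)/t$ is nondecreasing. Each term of the last sum is at most $g(t_{jr})$. For $j\in J$ and $r=1$, it is at most $g(t_{j1})-c(1-\mu_j)$, because $(1+\delta)^2\le t_{j1}\le b^2$.

Comparison with (3.1) shows that $\sum_{j\in J}(1-\mu_j)=o_P(m)$ for $M=\widehat M$. Columns with $\mu_j>1/2$ attain their maxima in distinct rows. Hence $m\operatorname{al}(\widehat M)\ge|J|-2\sum_{j\in J}(1-\mu_j)$.

*No estimator does better.* Exposing the columns of a uniform frame $U$ one at a time gives $\mathbb Ee^{\langle U,B\rangle}\le e^{\|B\|_F^2/(2(n_1-k))}$. Let $i\notin J$, and let $S_i'$ be an independent copy of $S_i$. The second moment of the likelihood ratio of $S_i+G_i$ against $G_i$ is
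$$\mathbb Ee^{\langle S_i,S_i'\rangle}\le\mathbb E\exp\frac{\sigma_1(S_i)^4\|V_i'^\top V_i\|_F^2}{2(n_1-k)}\le\Big(1-\frac{\sigma_1(S_i)^4}{(n_1-k)(n_2-k)}\Big)^{-k^2/2}\le C.$$
For the middle inequality, linearize the square with a $k\times k$ Gaussian matrix and apply the frame bound to $V_i$.

Draw $M_*$ from Haar measure. Let $\mathbb P_0$ be the law of $(M_*,A)$ when $S_i$ is replaced by zero for $i\notin J$. Given $M_*$, the slices of $M_*A$ are independent. So the relative entropy of the true law with respect to $\mathbb P_0$ is at most $Cm$.

For an estimator $\widetilde M$, put $F=\max_\Pi\sum_{i\notin J}\langle(\Pi\widetilde M)_i,(M_*)_i\rangle$. Under $\mathbb P_0$, given $A$ and the rows of $M_*$ in $J$, the other rows form a uniform basis of the orthogonal complement. Each sum in $F$ is then the inner product of a contraction with a Haar matrix, and is centered and sub-Gaussian with an absolute constant. The variational formula for relative entropy gives
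$$t\,\mathbb EF\le Cm+\log(2^mm!)+Ct^2\qquad(t>0).$$
Therefore $\mathbb EF=O(\sqrt{m\log m})$. Finally, $m\operatorname{al}(\widetilde M)\le|J|+F$. ∎

### 3.2. An Identity for the Averaged Objective

Let $\Theta=\operatorname{diag}(\theta_i)$ with $0\le\theta_i\le b$. Let $Y=\Theta+\Gamma$, where $\Gamma$ is $m\times m$ with independent $N(0,1/m)$ entries. Define $D=\operatorname{diag}(d_i)$ as the maximizer of
$$2\,\mathbb E\|YD\|_*-\|D\|_F^2\tag{3.2}$$
over nonnegative diagonal matrices. It exists, and it is unique because $\|YD\|_*=\operatorname{tr}(YD^2Y^\top)^{1/2}$ is almost surely strictly concave in $D^2$.

**Lemma 3.2 (the optimal weights).** *We have $0<d_i\le\sqrt{1+b^2}$. Put $P=\operatorname{pol}(YD)$ and $T=D^{-1}P^\top Y$. Then:*

(a) *$T\succ0$ and $\mathbb ET=I$.*

(b) *The matrices $Y$, $D$, $YD$, and $T$ are regular.*

(c) *If all $\theta_i\ge a>0$, then $\mathbb EP\approx L$ for a deterministic diagonal matrix $L\succeq cD$.*

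*Proof.* Let $y_i$ be the columns of $Y$. Suppose $d_i=0$, and let $w$ be a unit vector orthogonal to all $y_j$, $j\ne i$, with $\langle w,y_i\rangle>0$. Some polar factor of $YD$ sends $e_i$ to $w$. Raising $d_i$ to $t$ therefore raises $\|YD\|_*$ by at least $t\langle w,y_i\rangle$. This improves (3.2) for small $t$, a contradiction.

So $D$ is an interior maximizer. Differentiating gives
$$d_i=\mathbb E(P^\top Y)_{ii}\le\mathbb E\|y_i\|\le\sqrt{1+b^2}.$$

(a) We have $T=D^{-1}(P^\top YD)D^{-1}\succ0$ and $\mathbb ET_{ii}=1$. Conjugation by a diagonal sign matrix preserves the law of $Y$ and conjugates $P$ and $T$. Hence $\mathbb ET$ and $\mathbb EP$ are diagonal.

(b) Write $|\det Y|$ as the product of the distances from each column to the span of the preceding ones. These are noncentral $\chi_j/\sqrt m$ variables, $j=m,\dots,1$, and they dominate the central ones. Since $\mathbb E\log\chi_j^2\ge\log j-C$, we get $\mathbb E\log|\det Y|\ge-Cm$. Also
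$$\mathbb E\log|\det Y|-\log\det D=\mathbb E\log\det T\le\mathbb E\operatorname{tr}(T-I)=0.$$
This bounds $\log\det D$ from below. With $d_i\le C$, it also bounds $\mathbb E\log\det T$ from below. The nuclear norm bounds are immediate.

(c) Put $B=YD$, so that $P=\frac2\pi\int_0^\infty(BB^\top+s^2I)^{-1}B\,ds$. Let $P'$ be the part of this integral over $s\ge\eta:=m^{-1/4}$. The singular values of $P-P'$ are $\frac2\pi\arctan(\eta/\sigma_j(B))$. By (2.5), $\mathbb E\|P-P'\|_F^2=o(m)$.

Write $y_i=\theta_ie_i+\gamma_i$. The matrix $\Omega_s=(BB^\top-d_i^2y_iy_i^\top+s^2I)^{-1}$ is independent of $\gamma_i$. By the Sherman–Morrison formula,
$$P'_{ii}=\frac{2d_i}\pi\int_\eta^\infty\frac{\theta_i(\Omega_s)_{ii}+e_i^\top\Omega_s\gamma_i}{1+d_i^2\,y_i^\top\Omega_sy_i}\,ds .$$
Since $\mathbb E|e_i^\top\Omega_s\gamma_i|\le m^{-1/2}s^{-2}$, the second term contributes $O(d_im^{-1/4})$ in mean. The first term of the integrand is nonnegative. It is at least $c$ for $s\in[1,2]$ on the event $\|\Gamma\|\le3$, whose probability tends to $1$. Thus $L=\operatorname{diag}(\mathbb EP'_{ii})$ has the required properties for large $m$. ∎

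Now let $m\le N$, and let $\widetilde Z\in\mathbb R^{m\times N}$ be any fixed matrix with orthonormal rows. For every $X\in\mathbb R^{m\times N}$, with no rank constraint, define
$$h(X)=2\,\mathbb E\big\|(\Theta\widetilde Z+G/\sqrt m)X^\top\big\|_*-\|X\|_F^2 .$$
The next result is the main step of the paper.

**Proposition 3.3 (maximizers of the averaged objective).** *We have $h(X)\le h(D\widetilde Z)=\|D\|_F^2$. Suppose also that all $\theta_i\ge a>0$. For each $\varepsilon>0$ there is $\delta=\delta(a,b,\varepsilon)>0$ such that, for all large $m$,*
$$h(X)\ge\|D\|_F^2-\delta m\quad\Longrightarrow\quad\min_{Q\in\mathcal O_m}\|X-QD\widetilde Z\|_F^2\le\varepsilon m .$$

*Proof.* Write $X=BW$, with $B=(XX^\top)^{1/2}$ and $WW^\top=I$. Put $K=\widetilde ZW^\top$ and $\Gamma=GW^\top/\sqrt m$. Then
$$h(X)=2\,\mathbb E\|(\Theta K+\Gamma)B\|_*-\|B\|_F^2 .$$
The matrix $K$ is a contraction. Replace its singular values by random signs with those means. This gives a random orthogonal matrix $O$, independent of $\Gamma$, with $\mathbb EO=K$.

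Define
$$Y=\Theta+\Gamma O^\top,\qquad R=\operatorname{pol}\big((\Theta K+\Gamma)B\big).$$
Each of $Y$ and $R$ is independent of $O$, and $Y$ has the law used in (3.2). Form $P$ and $T$ from this $Y$, so that $Y=PDT$, and put
$$\Delta=OB-DP^\top R.$$
Expanding the square gives
$$\|T^{1/2}\Delta\|_F^2=\operatorname{tr}(BO^\top TOB)+\operatorname{tr}(DTD)-2\operatorname{tr}\big(R^\top(\Theta O+\Gamma)B\big).$$
By Lemma 3.2(a), the first two terms have means $\|B\|_F^2$ and $\|D\|_F^2$. Averaging the last trace over $O$, with $\Gamma$ fixed, gives $\|(\Theta K+\Gamma)B\|_*$. We obtain the identity
$$h(X)=\|D\|_F^2-\mathbb E\|T^{1/2}\Delta\|_F^2 .\tag{3.3}$$
Also $h(D\widetilde Z)=2\,\mathbb E\operatorname{tr}(DTD)-\|D\|_F^2=\|D\|_F^2$. This proves the first assertion.

For the second, it suffices to treat an arbitrary sequence of instances with $h(X)\ge\|D\|_F^2-o(m)$.

*Step 1: $\Delta\approx0$.* The bound $h(tX)\le\|D\|_F^2$ for all $t\geq0$ implies
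$$h(X)\le\|D\|_F^2-(\|B\|_F-\|D\|_F)^2.$$
Hence $\|B\|_F^2=\|D\|_F^2+o(m)$, and $\|\Delta\|_F^2\le Cm$. By (3.3) and Lemma 2.4(a), $\|\Delta\|_*=o_P(m)$. Consequently
$$\|\Delta\|_F^2=\|B\|_F^2-\|D\|_F^2-2\langle\Delta,DP^\top R\rangle=o_P(m).$$
All squared norms below are bounded by $Cm$, so the relations $\approx$ also hold in mean square.

*Step 2: $OB\approx DO$ and $PO\approx R$.* The map $F\mapsto(FF^\top)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [2]. Applied to $OB\approx DP^\top R$, it gives $OBO^\top\approx D$. Thus $DO\approx OB\approx DP^\top R$. Lemma 2.4(a) with $H=D^2$ gives $PO\approx R$.

*Step 3: the row space.* Take the conditional expectation of $PO\approx R$ given $O$. Each of $P$ and $R$ is independent of $O$, so $(\mathbb EP)O\approx\mathbb ER$. Subtracting the mean gives $(\mathbb EP)(O-K)\approx0$. By Lemma 3.2(c), $D(O-K)\approx0$. Row by row,
$$\mathbb E\|O_iW-\widetilde Z_i\|_2^2=2-2\|K_i\|_2^2=2\,\mathbb E\|O_i-K_i\|_2^2 .$$
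Therefore $DOW\approx D\widetilde Z$, and so $OX=OBW\approx D\widetilde Z$. Take $Q=O^\top$ for a suitable realization of $O$. ∎

### 3.3. Long Tubes

The objective in (2.3) is close to its mean uniformly, because $\mathcal X_k$ has few parameters.

**Lemma 3.4 (uniform concentration).** *Let $m/n\to\infty$ and $\bar A=\bar S+G/\sqrt m$, where $\bar S$ is deterministic and $\|\bar S\|_\sigma\le C$. For fixed $r$,*
$$\sup_{X\in\mathcal X_k,\ \|X\|_F\le r\sqrt m}\big|\,\|\bar AX^\top\|_*-\mathbb E\|\bar AX^\top\|_*\big|=o_P(m).$$
*The assumption $m=o(N)$ is not needed.*

*Proof.* For fixed $X$, the function $\|\bar AX^\top\|_*$ is $r$-Lipschitz in $G$. It deviates from its mean by $\varepsilon m$ with probability at most $2e^{-\varepsilon^2m^2/(2r^2)}$.

Unit matrices of rank at most $k$ have an $\varepsilon$-net of size $(9/\varepsilon)^{k(n+1)}$ [6, Lemma 3.1]. Covering the vector of slice norms as well gives an $\varepsilon\sqrt m$-net of our set with $e^{O(mn)}=e^{o(m^2)}$ points. Take a union bound over it.

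By (2.1), moving to the nearest net point changes the function by at most $\sqrt{2k}\,\|\bar A\|_\sigma\varepsilon m$. Finally, $\|\bar A\|_\sigma\le C$ in mean and with high probability. ∎

We now use the following assumption.

**(L)** $m/n\to\infty$, the slices are well conditioned, and $\theta_i:=\lambda_i/\sqrt m\in[a,b]$ for constants $0<a\le b$.

We realize $Y$ as $\Theta+M_*G\widetilde Z^\top/\sqrt m$. By (2.4),
$$M_*AZ^\top/\sqrt m\approx Y.\tag{3.4}$$
Thus $Y$ is essentially what one sees after projecting the data onto the true slices.

**Theorem 3.5 (long tubes).** *Under (L),*
$$\max_M\mathcal E_A(M)=m\|D\|_F^2+o_P(m^2).$$
*If $\mathcal E_A(\widehat M)$ is within $o_P(m^2)$ of this maximum, then for a signed permutation $\Pi$,*
$$\Pi X(\widehat M)/\sqrt m\approx DZ,\qquad \Pi\widehat MM_*^\top\approx\operatorname{pol}(YD)^\top .$$

*Proof.* Take $M_*=I$. Put $\bar A=A/\sqrt m$ and $f(X)=2\|\bar AX^\top\|_*-\|X\|_F^2$. By Lemma 2.3, $\|\bar A\|_\sigma\le C$ with high probability. Every $X(M)/\sqrt m$, and also $DZ$, then lies in a ball $\|X\|_F\le r\sqrt m$ with $r$ fixed.

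On this ball,
$$\|\Theta(Z-\widetilde Z)X^\top\|_*\le b\|Z-\widetilde Z\|_F\|X\|_F=o_P(m).$$
So Lemma 3.4, applied conditionally on $Z$, gives $f=h+o_P(m)$ uniformly on its intersection with $\mathcal X_k$.

The function $h$ is $C\sqrt m$-Lipschitz on the ball, so $f(DZ)=\|D\|_F^2+o_P(m)$. Together with Proposition 3.3 and (2.3), this gives the maximum.

Put $\widehat X=X(\widehat M)/\sqrt m$. By (2.2),
$$f(\widehat X)\ge2\operatorname{tr}(\widehat M\bar A\widehat X^\top)-\|\widehat X\|_F^2=\|D\|_F^2+o_P(m).\tag{3.5}$$
Proposition 3.3 gives $\widehat X\approx QDZ$ for some $Q\in\mathcal O_m$. By Lemma 2.5, after a signed permutation of the rows of $\widehat M$ and $\widehat X$, we have $\widehat X\approx DZ$.

Now (2.1) and (3.4) give $\bar A\widehat X^\top\approx YD$. The inequality in (3.5) has slack $o_P(m)$, so $\operatorname{tr}(\widehat MYD)\ge\|YD\|_*-o_P(m)$. Lemma 2.4(b) completes the proof. ∎

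### 3.4. Comparison with All Estimators

An oracle that knew the slices would use the weights $\Theta$ in place of $D$. These weights can be estimated. Given $M$, let $\widehat Z$ consist of the slices of $X(M)$ scaled to unit Frobenius norm, with zero slices replaced by any unit rank-one matrix. Define the *reweighted transformation*
$$M^+=\operatorname{pol}(A\widehat Z^\top\widehat\Theta)^\top,\qquad \widehat\theta_i=\big(\|A\widehat Z^\top e_i\|^2/m-1\big)_+^{1/2}.\tag{3.6}$$
It uses the noise level but no knowledge of the signal.

**Theorem 3.6 (exact minimax alignment).** *Under (L),*
$$\operatorname{al}^*=\tfrac1m\,\mathbb E\operatorname{tr}\operatorname{pol}(Y\Theta)+o(1),$$
*and $\widehat M^+$ attains this value for every optimal $\widehat M$. The upper bound holds even for estimators that are given $S$, and it does not require $m/n\to\infty$.*

*Proof.* *Attainment.* Take $M_*=I$, and order and sign the rows as in Theorem 3.5. We have
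$$\|\widehat Z_i-Z_i\|_F\le\min\big(2,\ 2\|\widehat X_i-d_iZ_i\|_F/d_i\big).$$
By (2.5), $\widehat Z\approx Z$. Then (2.1) and (3.4) give $\bar A\widehat Z^\top\approx Y$, and the columns of $\bar A\widehat Z^\top$ are bounded with high probability.

Since $\max_i\big|\|y_i\|^2-1-\theta_i^2\big|=o_P(1)$, it follows that $\widehat\Theta\approx\Theta$ and $\bar A\widehat Z^\top\widehat\Theta\approx Y\Theta$. The matrix $Y\Theta$ is regular. Hence $\widehat M^+\approx\operatorname{pol}(Y\Theta)^\top$, which gives the stated alignment.

*Upper bound.* Draw $M_*$ from Haar measure and condition on $S$. Put $B=AS^\top$ and
$$\mathcal I(B)=\int_{\mathcal O_m}e^{\operatorname{tr}(MB)}\,dM .$$
The posterior density of $M_*$ is $e^{\operatorname{tr}(MB)}/\mathcal I(B)$. So for any estimator $\widetilde M$ and $t>0$,
$$\mathbb E\big[e^{t\langle\widetilde M,M_*\rangle}\mid A,\widetilde M\big]=\mathcal I(B+t\widetilde M^\top)/\mathcal I(B).$$
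The function $\mathcal I$ is convex and invariant under orthogonal multiplication on either side. It is therefore monotone for weak majorization of singular values. By Ky Fan's inequality, the singular values of $B+t\widetilde M^\top$ are weakly majorized by the numbers $\sigma_j(B)+t$. These are the singular values of $B+t\operatorname{pol}(B)$. Hence
$$\mathbb Ee^{t\langle\widetilde M,M_*\rangle}\le\mathbb Ee^{t\operatorname{tr}(M_*\operatorname{pol}(B))}.\tag{3.7}$$

The matrix $M_*\operatorname{pol}(B)$ is a polar factor of $B_0=(\Theta Z+M_*G/\sqrt m)Z^\top\Theta$. For $\tau>0$, convexity of the nuclear norm gives
$$\operatorname{tr}\operatorname{pol}(B_0)\le F_\tau:=\frac{\|B_0+\tau I\|_*-\|B_0\|_*}{\tau}\le\operatorname{tr}\operatorname{pol}(B_0+\tau I).$$
The function $F_\tau$ is $(2b/\tau)$-Lipschitz in the standard Gaussian tensor $M_*G$. Apply (3.7) to each $\Pi\widetilde M$ and sum over $\Pi$. Jensen's inequality and Gaussian concentration yield
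$$m\,\mathbb E\operatorname{al}(\widetilde M)\le\mathbb EF_\tau+\frac{\log(2^mm!)}t+\frac{2b^2t}{\tau^2}.$$
Take $t=m^{1/4}$ and $\tau=m^{-1/4}$, and average over $S$. The last two terms are $o(m)$. By (3.4), $B_0+\tau I\approx Y\Theta$. Lemma 2.4(b) now gives $\mathbb EF_\tau\le\mathbb E\operatorname{tr}\operatorname{pol}(Y\Theta)+o(m)$. ∎

## 4. Consequences for $\star_M$-Optimization

We evaluate the long-tube formulas for equal energies in Section 4.1 and deduce the recovery threshold in Section 4.2. Sections 4.3 and 4.4 treat pure noise and heuristic initial guesses.

### 4.1. Fit, Alignment, and Transferability

For $\theta\ge1$, put
$$\psi(\theta)=\theta+\frac1{4\theta},\qquad\rho(\theta)=1-\frac1{4\theta^2}.$$
For $0<\theta<1$, put
$$\psi(\theta)=\frac2\pi\Big[\Big(\theta+\frac1{4\theta}\Big)\arcsin\theta+\frac{13+2\theta^2}{12}\sqrt{1-\theta^2}\Big],$$
$$\rho(\theta)=\frac2\pi\Big[\Big(1-\frac1{4\theta^2}\Big)\arcsin\theta+\frac{1+2\theta^2}{4\theta}\sqrt{1-\theta^2}\Big].$$
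Then $\rho=\psi'$, and $\psi$ extends continuously by $\psi(0)=8/(3\pi)$. Appendix B shows that, for $\theta\geq0$,
$$\tfrac1m\|\theta I+\Gamma\|_*\to\psi(\theta)\quad\text{in mean}.\tag{4.1}$$

**Theorem 4.1 (exact laws).** *Assume (L), with all $\theta_i$ equal to a fixed $\theta>0$. Let $A'=M_*^\top S'+G'$, where $G'$ is fresh noise and $S'$ is either $S$ or an independent copy. Then $\operatorname{al}^*\to\rho(\theta)$. Every optimal $\widehat M$ computed from $A$ satisfies, in probability,*
$$\operatorname{al}(\widehat M)\to\rho,\qquad\frac{\mathcal E_A(\widehat M)}{m^2}\to\psi^2,\qquad\frac{\mathcal E_{A'}(\widehat M)}{m^2}\to\theta^2\rho^2,$$
$$\frac{\|\widehat M^\top X(\widehat M)-M_*^\top S\|_F^2}{m^2}\to\psi^2+\theta^2-2\theta\psi\rho .$$

*Proof.* By uniqueness and permutation symmetry, $D=dI$. Then $d=\mathbb E\|Y\|_*/m\to\psi$, and Theorem 3.5 gives the limit of $\mathcal E_A(\widehat M)/m^2$.

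Put $P=\operatorname{pol}(Y)$. Its trace is a subgradient of the convex function $\theta\mapsto\|\theta I+\Gamma\|_*$. By (4.1), $\operatorname{tr}P/m\to\rho$, and Theorem 3.6 gives $\operatorname{al}^*\to\rho$. The law of $P$ is invariant under orthogonal conjugation. Concentration on $SO(m)$ and a union bound therefore give
$$\max_{i,j}|P_{ij}-\rho\,\delta_{ij}|=o_P(1).\tag{4.2}$$

Take $M_*=I$. Up to a signed permutation, Theorem 3.5 says that $\widehat M\approx P^\top$. With (4.2), this gives the alignment. It also says that $\widehat M^\top X(\widehat M)/\sqrt m\approx\psi P\widetilde Z$. Since $S/\sqrt m\approx\theta\widetilde Z$, expanding the square gives the last limit.

It remains to treat $A'$. The quantity $\mathcal E_{A'}(M)^{1/2}$ is a norm of $MA'$. It is $\sqrt k\,\|A'\|_\sigma$-Lipschitz in $M$ for the Frobenius norm, and $\|A'\|_\sigma\le C\sqrt m$ with high probability. So we may replace $\widehat M$ by $P^\top$.

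Since $P$ is independent of $G'$, all slices of $P^\top G'$ have operator norm $O(\sqrt n)=o(\sqrt m)$ with high probability. By Lemma 2.3 and (4.2), slice $i$ of $P^\top A'$ is within $o_P(\sqrt m)$ of $\rho S_i'$ in operator norm, uniformly in $i$. Its top $k$ squared singular values thus sum to $m\theta^2\rho^2+o_P(m)$. ∎

**Example 4.2 (the size of the overfit).** The table evaluates these limits. Energies are divided by $n_3^2$.

| $\theta$ | alignment | signal energy | retained in training | retained on new data |
|---|---|---|---|---|
| $1/2$ | 0.413 | 0.25 | 0.909 | 0.043 |
| $1$ | 0.750 | 1 | 1.563 | 0.563 |
| $2$ | 0.938 | 4 | 4.516 | 3.516 |

For every $\theta\ge1$, the last two columns differ by exactly $1$. In this range, the training fit overstates the fit on new data by $(1+o(1))n_3^2$, which is twice the dimension of the orthogonal group to leading order.

### 4.2. The Recovery Threshold

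The next theorem covers the whole range $1\ll m\ll N$, including $m\asymp n$.

**Theorem 4.3 (threshold for consistent recovery).** *Let the slices be well conditioned and have the same singular values $\sigma_1\ge\dots\ge\sigma_k$. Assume that $\beta=\sigma_1/N^{1/4}$ is bounded away from $1$. Then $\operatorname{al}^*\to1$ if and only if $\beta>1$ eventually and $\sigma_1^2/m\to\infty$. In that case $\operatorname{al}(\widehat M)\to1$ in probability for every optimal $\widehat M$.*

*Proof.* Write $\lambda$ for the common value of the $\lambda_i$.

*Necessity.* If $\beta<1$ along a subsequence, then $\operatorname{al}^*\to0$ along it, by Theorem 3.1. Suppose instead that $\lambda\le b\sqrt m$ along a subsequence, with $b\geq1$. Data with a weaker signal can be simulated by adding noise and rescaling. So $\operatorname{al}^*$ is at most its value for $\lambda=b\sqrt m$. By the upper bound in Theorem 3.6 and (4.1), this value is at most $\rho(b)+o(1)$, and $\rho(b)<1$.

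*Sufficiency.* By passing to subsequences, we may assume that $\beta$ is bounded or tends to infinity. If it is bounded, then $m=o(\sigma_1^2)=o(n)$, and Theorem 3.1 applies.

Otherwise $\lambda^2\gg m+n$. Take $M_*=I$ and put $\widehat S=\widehat M^\top X(\widehat M)$. Optimality gives $\|A-\widehat S\|_F\le\|G\|_F$. By (2.1), with high probability,
$$\|\widehat S-S\|_F^2\le2\langle G,\widehat S-S\rangle\le C\sqrt{m(m+n)}\,\big(\|\widehat S\|_F+\|S\|_F\big).$$
Since $\|S\|_F=\lambda\sqrt m$, this forces $\|\widehat S-S\|_F=o_P(\lambda\sqrt m)$. Equivalently, $X(\widehat M)/\lambda\approx\widehat MZ$. Apply Lemma 2.5 with $D=I$. ∎

### 4.3. Compressing Pure Noise

**Corollary 4.4 (the noise floor).** *Let $A=G$ and $n\ll m\le N$, where now $m\asymp N$ is allowed. Then*
$$\frac{\max_M\mathcal E_G(M)}{\|G\|_F^2}=\Big(\frac{64}{9\pi^2}+o_P(1)\Big)\frac{n_3}{n_1n_2}.$$

*Proof.* Take $\Theta=0$, and let $Z=\widetilde Z$ consist of $m$ distinct coordinate matrices, which have rank one. Every $X(M)/\sqrt m$ has norm $O_P(\sqrt m)$. Lemma 3.4, the first assertion of Proposition 3.3, and (2.3) give $\max_M\mathcal E_G(M)=m^2d^2+o_P(m^2)$. Here $d=\mathbb E\|\Gamma\|_*/m\to\psi(0)$. Finally, $\|G\|_F^2=(1+o_P(1))mN$. ∎

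A fixed transformation retains only a fraction $O_P(1/n)$ of this energy. When $n_3=n_1n_2$, the optimal one retains about $72\%$ at $t$-rank one. A large gain over fixed transformations is therefore not, by itself, evidence of structure.

### 4.4. Starting from a Heuristic Transformation

**Corollary 4.5 (one step from a weak guess).** *Assume (L). Let $M_0\in\mathcal O_m$ be deterministic, and suppose that $Q=M_0M_*^\top$ satisfies $\min_i|Q_{ii}|\ge c$ and $\max_{i\ne j}|Q_{ij}|\to0$. Then $\mathbb E\operatorname{al}(M_0^+)\ge\operatorname{al}^*-o(1)$.*

*Proof.* As in the proof of Theorem 4.1, slice $i$ of $M_0A/\sqrt m$ is within $o_P(1)$ of $Q_{ii}\theta_iZ_i$ in operator norm, uniformly in $i$. Its best rank-$k$ approximation is then within $o_P(1)$ of that matrix in Frobenius norm. So $\widehat Z\approx Z$ up to signs. This is all that the attainment argument in Theorem 3.6 needs. ∎

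Computing $M_0^+$ takes one truncated $t$-SVDM, one matrix product, and one $n_3\times n_3$ SVD.

## 5. Conclusions

We analyzed global minimizers of the low-$t$-rank objective for randomly oriented signals of fixed $t$-rank in Gaussian noise, with $n_1\asymp n_2$ and $1\ll n_3\ll n_1n_2$. For a common well-conditioned spectrum away from the spiked matrix threshold, they recover the algebra whenever any method can (Theorem 4.3). For long tubes and equal energies of order $n_3$, their alignment is minimax including the constant. Their training fit nevertheless overstates their fit on new data by an explicit amount (Theorem 4.1).

Several questions remain open. We have not found the exact alignment when $n_3\asymp n_1$ and recovery is only partial. We have not treated signals with $n_3\asymp n_1n_2$, where random slices are no longer nearly orthonormal. The digits experiment of [18] has proportions of that kind and is not Gaussian, so our results offer only a possible explanation of it. Finally, we do not know whether Riemannian gradient descent, or any polynomial-time method, reaches these limits without an informative initial guess.

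## Appendix A. Proof of Lemma 2.3

With high probability,
$$\max_{i\ne j}\|U_i^\top U_j\|\le C\sqrt{\frac{\log n}n},\qquad\Big\|\sum_{j\in J}U_jU_j^\top\Big\|\le C+\frac{C|J|}n\log\frac{em}{|J|}\tag{A.1}$$
for all nonempty $J$, and likewise for the $V_j$. The first bound follows from concentration on the sphere and a union bound.

For the second, fix $r\le k$. The vectors $\sqrt{n_1}\,U_je_r$, $j\in J$, are independent and sub-Gaussian. The matrix they form has norm at most $C(\sqrt n+\sqrt{|J|}+t)$, except with probability $2e^{-t^2}$. Take $t^2=n+2|J|\log(em/|J|)$ and sum over $J$ and $r$.

Order the indices so that $|q_1|\ge|q_2|\ge\cdots$. For unit vectors $u,v$,
$$|u^\top Z_jv|\le w_j:=\tfrac12\big(\|U_j^\top u\|^2+\|V_j^\top v\|^2\big).$$
By (A.1), $\sum_{j\le s}w_j\le C+\frac Cn\sum_{j\le s}\log(em/j)$ for every $s$. Summation by parts and Cauchy–Schwarz give
$$\|Z[q]\|\le C\|q\|_\infty+\frac Cn\sum_j|q_j|\log\frac{em}j\le C\|q\|_\infty+C\frac{\sqrt m}n\|q\|.\tag{A.2}$$

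Now let $\|q\|=1$ and $J=\{j:|q_j|>n^{-1/8}\}$, so that $|J|\le n^{1/4}$. By (A.1), the Gram matrices of $[U_j]_{j\in J}$ and $[V_j]_{j\in J}$ are within $o(1)$ of the identity in operator norm. The singular values of $\sum_{j\in J}q_jZ_j$ are therefore within $o(1)$ of those of the block diagonal matrix with blocks $q_j\Sigma_j$, $j\in J$.

The remaining terms have operator norm $o(1)$, by (A.2) and $m=o(n^2)$. Omitting them changes each $s_l(q)$ by at most $n^{-1/8}$. All bounds are uniform in $q$, and Weyl's inequality completes the proof. ∎

## Appendix B. The Nuclear Norm of a Shifted Gaussian Matrix

Let $\theta>0$ and $Y=\theta I+\Gamma$. By [8, Theorem 1.1], the empirical singular value distribution of $Y$ converges to a law $\mu$. In this square case, the equation there says that $v(\eta)=\int\frac{\eta}{x^2+\eta^2}\,d\mu(x)$ satisfies
$$v=\frac w{w^2+\theta^2},\qquad w=\eta+v\qquad(\eta>0).$$
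Since $\mathbb E\|Y\|^2$ is bounded, $\|Y\|_*/m$ converges in mean to
$$\int x\,d\mu(x)=\frac2\pi\int_0^\infty\big(1-\eta v(\eta)\big)\,d\eta .$$
We have $\eta=w\big(1-1/(w^2+\theta^2)\big)$. This increases from $0$ to $\infty$ on the interval $w>\sqrt{(1-\theta^2)_+}$. Substitute $w=\theta\cot t$, with $0<t<t_0:=\arcsin\min(\theta,1)$. The limit becomes
$$\frac{2\theta}\pi\int_0^{t_0}\Big(1+\frac{\cos^2t}{\theta^2}\Big)\Big(1+\frac{\sin^2t\cos2t}{\theta^2}\Big)dt .$$
The integrand has the antiderivative
$$t+\frac{t+\sin t\cos t\,(3+2\sin^2t)}{4\theta^2}+\frac{\sin^3t\cos^3t}{3\theta^4}.$$
Evaluating at $t_0$ gives $\psi(\theta)$ in both cases. The case $\theta=0$ follows because $\|Y\|_*/m$ is $1$-Lipschitz in $\theta$. This proves (4.1). ∎
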